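# AVERAGING THE REDUCTION RATIOS ACCELERATES LINEAR-MODEL TRUST REGION ALGORITHMS IN STRAIGHT NARROW VALLEYS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Xu proposed trust region (TR) algorithms that adjust the radius by an average of past reduction ratios. We ask how much such averaging can gain. We study linear models with a fixed expansion factor and a fixed threshold. The objective has condition number $\kappa$ and is the sum of two well conditioned convex functions on unknown orthogonal subspaces. Suppose that the newest ratio has a small weight $1/m$ in the recursive average, the contraction factor is $(1-1/m)^4$, and the expansion factor is a large enough constant. Then $O(\log(m\kappa)(m^{3/2}+\kappa e^{-c\sqrt m})\log(2/\varepsilon))$ iterations give relative accuracy $\varepsilon$, apart from a logarithmic start-up term. For suitable $m$ the dependence on $\kappa$ is $O(\log^4\kappa)$. Without averaging, $\kappa^{1-o(1)}$ iterations are needed on a quadratic of the same type, whatever the contraction factors are. If the step length is prescribed only up to a fixed relative tolerance, the exponent $\sqrt m$ is sharp in the worst case.

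*Key words:* trust region method, averaged ratio, worst-case complexity, ill conditioning, unconstrained optimization.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is smooth. Given an iterate $x_k$, its gradient $g_k$, a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region (TR) algorithm takes as trial step $s_k$ an approximate solution of

$$\min\ \phi_k(s)=g_k^Ts+\tfrac12 s^TB_ks\qquad \text{s. t.}\quad \|s\|_2\le\Delta_k. \tag{1.2}$$

The usual method then enlarges or reduces the radius according to the ratio

$$r_k=\frac{f(x_k)-f(x_k+s_k)}{\phi_k(0)-\phi_k(s_k)}. \tag{1.3}$$

Dai and Xu [2] argued that one ratio may be a poor guide when $B_k$ is inaccurate and (1.2) is solved roughly. In the radius update they replaced $r_k$ by an average over a window of length $M$,

$$\bar r_k=\sum_{i=1}^{\min\{k,M\}}w_{ki}\,r_{k-i+1},\qquad w_{ki}\ge0,\quad \sum_i w_{ki}=1, \tag{1.4}$$

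or by the recursive average

$$\bar r_1=r_1,\qquad \bar r_k=\mu r_k+(1-\mu)\bar r_{k-1},\qquad \mu=1/m,\quad m\ge 1. \tag{1.5}$$

They extended Powell's global convergence theorem [11] to (1.4), reported encouraging tests with (1.5), and left the choice of weights open. Their estimates get worse as the window grows, so they do not explain why one should average.

Recent theory of radius updates has other aims. Rieussec and Bastin [12] give structural conditions under which an update retains the standard convergence and complexity guarantees. Jiang, Marumo, Jiang and Takeda [6] determine the cost of not knowing the problem constants for exact-Hessian methods driven by the history of ratios. We know of no result in which (1.4) or (1.5) improves a worst-case bound.

We therefore ask whether averaging can make a TR algorithm provably faster, and by how much. We take the crudest model, $B_k=0$, and functions with a straight narrow valley: the curvature has one scale along the valley and another across it. This is the two-scale case of the class studied by Kelner et al. [7]. It contains every strictly convex quadratic whose spectrum consists of two clusters of bounded relative width. With the threshold and the expansion factor independent of the condition number $\kappa$, we prove the following.

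* With (1.5), slow contraction and a large enough expansion factor, the usual factor $\kappa$ in the iteration count is replaced by $\log(m\kappa)(m^{3/2}+\kappa e^{-c\sqrt m})$ for large $m$. This is $O(\log^4\kappa)$ for a suitable $m$ of order $\log^2\kappa$. For fixed accuracy and a well scaled initial radius, a window of length $O(\log^3\kappa)$ does as well (Theorem 3.6).
* The usual method needs $\kappa^{1-o(1)}$ iterations on an explicit quadratic. This holds even with exact subproblem solutions and with contraction factors chosen in full knowledge of $f$ (Theorem 4.4).
* If steps may fall short of the boundary by a fixed fraction, the worst case is at least $\kappa e^{-C\sqrt m}$ for (1.5) with any fixed contraction factor, and at least $\kappa e^{-C\sqrt M}$ for (1.4) with any weights (Theorem 4.4).

The gain arises as follows. When the radius overshoots, the ratios become very negative. The average remembers them and keeps the radius contracting long after the steps have become good again. These short steps bring the iterate exponentially close to the floor of the valley. The radius can then grow for many iterations before the walls are felt.

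Damping stiff components before a long step is an old idea. It is used for stiff differential equations [3, 5] and in step size schedules for clustered spectra [7, 10]. Delayed information also underlies the Barzilai–Borwein method and gradient methods with retards [1, 4]. The closest work is [7]. There a schedule built from known curvature bounds needs $O(\log\kappa\log(1/\varepsilon))$ gradients on our class, whereas constant steps and exact line searches need order $\kappa$. We do not improve that upper bound. We show that a monotone feedback rule, tuned only to the cluster width and to a bound on $\log\kappa$, produces such a schedule by itself, and that the averaging is responsible.

Section 2 states the algorithm and the problem class. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 lists what remains open.

## 2. The Algorithm

We study the following members of the family in [2].

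**Algorithm 2.1**

*Step 1.* Choose $x_1\in R^n$, $\Delta_1>0$, $\theta\in(0,1]$, $\tau_1>1$ and $\tau_2,\tau_4\in(0,1)$. Set $k:=1$.

*Step 2.* Stop if $g_k=0$. Otherwise take any $s_k=-\alpha_kg_k$ with $\alpha_k>0$ and

$$\theta\Delta_k\le\|s_k\|_2\le\Delta_k. \tag{2.1}$$

*Step 3.* Compute $r_k$ from (1.3) with $B_k=0$, and $\bar r_k$ from (1.4) or (1.5). Put $x_{k+1}=x_k+s_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise. Put

$$\Delta_{k+1}=\begin{cases}\tau_4\Delta_k&\text{if }\bar r_k<\tau_2,\\ \tau_1\Delta_k&\text{otherwise.}\end{cases} \tag{2.2}$$

*Step 4.* Increase $k$ by one and return to Step 2.

We call the index $k$ *contracting* or *expanding* according to the two cases of (2.2). If $\theta=1$, the subproblem is solved exactly. A value $\theta<1$ is a relative tolerance on the step length, of the kind used in [8]. The usual TR method is the case $M=1$.

For $\kappa\ge q\ge1$, let $\mathcal F(q,\kappa)$ consist of the $C^2$ functions that, in some orthonormal coordinates $x=(u,y)$ and for some $L>0$, have the form

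$$f(x)=h(u)+V(y),\qquad \frac L\kappa I\preceq\nabla^2h\preceq\frac{qL}\kappa I,\qquad \frac Lq I\preceq\nabla^2V\preceq LI. \tag{2.3}$$

The dimensions are arbitrary, and the algorithm knows neither the coordinates nor $L$. Multiplying $f$ by a positive constant changes no iterate, radius or ratio. So in all proofs we take $L=1$ and $\min h=\min V=0$. We write

$$E_k=f(x_k)-\min f,\quad G_k=\|g_k\|_2,\quad p_k=\|\nabla h(u_k)\|_2,\quad v_k=\|\nabla V(y_k)\|_2,\quad V_k=V(y_k),$$

and

$$d_k=1-r_k,\qquad D_1=d_1,\qquad D_k=\mu d_k+(1-\mu)D_{k-1},\qquad \delta=\tfrac12\min\{\tau_2,1-\tau_2\}.$$

Step $k$ is accepted exactly when $d_k<1$. Under (1.5) we have $D_k=1-\bar r_k$.

The bounds in (2.3) imply

$$2E_k/\kappa\le G_k^2\le2E_k,\qquad p_k^2\le 2qE_k/\kappa,\qquad v_k^2/2\le V_k\le qv_k^2/2. \tag{2.4}$$

With $S_k=(p_k^2/\kappa+v_k^2/q)/G_k^2$, Taylor's formula gives

$$\alpha_kS_k/2\le d_k\le q\alpha_kS_k/2,\qquad \alpha_k/(2\kappa)\le d_k\le\alpha_k/2. \tag{2.5}$$

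An accepted step multiplies $\nabla V$ by $I-\alpha_kQ_k$, where $Q_k$ is an average of Hessians of $V$. Hence for an accepted step

$$(\alpha_k/q-1)v_k\le v_{k+1}\le(1+\alpha_k)v_k. \tag{2.6}$$

If $\alpha_k\le1$, the step is accepted and $V_{k+1}\le V_k-\alpha_kv_k^2/2$. In that case

$$(1-\alpha_k)v_k\le v_{k+1}\le(1-\alpha_k/q)v_k,\qquad V_{k+1}\le(1-\alpha_k/q)V_k. \tag{2.7}$$

Finally, since $f$ never increases and $h$ is convex, every step satisfies

$$V_{k+1}\le V_k+p_k\Delta_k. \tag{2.8}$$

## 3. Complexity of TR Algorithm 2.1

In this section $m\ge16$ is an integer, $\tau_1\ge2$, and

$$\tau_4=(1-\mu)^4,\qquad \mu=1/m. \tag{3.1}$$

In particular $\tau_4^2\ge1/2$. Up to the end of Lemma 3.4, the letters $c$ and $C$ denote positive constants that depend only on $q,\theta,\tau_2$. We take $\tau_1$ large in terms of these three numbers, and then $m$ large in terms of all four.

To treat both averages together, we consider only indices $k\le N$ for some $N$, and assume that

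$$|1-\bar r_k-D_k|\le\mu\delta/2,\qquad k\le N. \tag{3.2}$$

This is trivial for (1.5). It implies that $D_k<1$ at expanding indices and $D_k>\delta$ at contracting ones.

A *peak* is a contracting index that follows an expanding one. A *trough* is an expanding index that follows a contracting one. From (3.2) and $\mu d_k=D_k-(1-\mu)D_{k-1}$ we get $d_k>1-\tau_2-\delta$ at a peak and $d_k<1-\tau_2+\delta$ at a trough. Thus

$$d_k>\delta\ \text{ at a peak},\qquad r_k>\delta\ \text{ at a trough}. \tag{3.3}$$

The first lemma shows that a very bad ratio forces a deep contraction.

**Lemma 3.1.** *If $j$ is contracting and $t$ is the first trough after $j$, then $\Delta_t\le C\Delta_jd_j^{-4}$.*

*Proof.* Put $\lambda=\theta d_j/(256q)$. If $\lambda\le1$, then $\Delta_t\le\Delta_j\le\Delta_j\lambda^{-4}$. So let $\lambda>1$.

We show by induction that each $i\in[j,j+m]$ is contracting and has $d_i\ge\lambda$. This holds for $i=j$. If it holds from $j$ to $i-1$, those steps are rejected, so $x_i=x_j$ and $\Delta_i\ge\tau_4^m\Delta_j\ge\Delta_j/256$. By (2.1) and (2.5),

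$$d_i\ge\frac{\alpha_i}{q\alpha_j}\,d_j\ge\lambda.$$

By (3.3), $i$ is not a trough, so it is contracting.

It follows that $t>j+m$ and $D_{j+m}\ge(1-(1-\mu)^m)\lambda\ge\lambda/2$. Since $D_{i+1}\ge(1-\mu)D_i$, the choice (3.1) makes $\Delta_iD_i^{-4}$ nonincreasing on $[j,t]$. As $D_t<1$,

$$\Delta_t\le\Delta_tD_t^{-4}\le\Delta_{j+m}D_{j+m}^{-4}\le16\Delta_j\lambda^{-4}.\qquad\square$$

A *phase* is the interval of indices with $E/2<E_k\le E$, where $E=2^{-i}E_1$ for some integer $i\ge0$. Replacing $f(x)$ by $b^{-2}f(bx)$, and dividing iterates and radii by $b$, preserves (2.3) and all ratios. So when we study one phase we may assume $E=\kappa$. Lemmas 3.2–3.5 use this normalization. By (2.4) and (2.5), the indices of the phase satisfy

$$G_k\ge1,\qquad p_k\le\sqrt{2q},\qquad \frac{c\Delta_k}{\max\{1,v_k\}}\le\alpha_k\le\frac{\Delta_k}{G_k}, \tag{3.4}$$

$$c\Delta_k\min\{v_k^2,1/v_k\}\le d_k\le\tfrac12\Delta_k(q/\kappa+v_k^2). \tag{3.5}$$

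**Lemma 3.2.** *Suppose that a trough $t$ and the preceding peak $k$ lie in the phase. Then $V_t\le C\max\{\Delta_t,1\}^2$. If moreover $\Delta_t\le\delta/2$, then $v_t\le e^{-c_0m}$, where $c_0>0$ depends only on $q,\theta,\tau_2$.*

*Proof.* Put $\rho_j=\max\{\Delta_j,1\}$ and $C_0=\max\{4q,q/(8\delta^2)\}$. We prove by induction that

$$V_j\le C_0\rho_j^2,\qquad k\le j\le t. \tag{3.6}$$

At the peak, $\delta<d_k\le\Delta_k/(2G_k)$. Hence $\Delta_k>2\delta$ and $v_k\le\Delta_k/(2\delta)$, which gives (3.6) for $j=k$.

Assume (3.6) for some $j<t$, and note that $\rho_{j+1}\ge\tau_4\rho_j$. If $v_j\le\rho_j$, then $v_{j+1}\le v_j+\Delta_j\le2\rho_j$, so $V_{j+1}\le2q\rho_j^2\le C_0\rho_{j+1}^2$. If $v_j>\rho_j$, then $\alpha_j\le1$ and (2.7) applies. This suffices when $\Delta_j\le1$, because then $\rho_{j+1}=\rho_j$. When $\Delta_j>1$, we have $v_j\le\sqrt{2C_0}\,\Delta_j$, so $\alpha_j\ge c$ by (3.4). For large $m$ this gives $V_{j+1}\le(1-c/q)V_j\le\tau_4^2V_j$. Thus (3.6) is proved.

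Now let $\Delta_t\le\delta/2$. Since $\Delta_k>2\delta$, by (3.1) at least $cm$ indices $j\in[k,t)$ have $\delta/2<\Delta_j\le\delta$. At each of them $v_j\le C$ by (3.6), and so $c\le\alpha_j\le1$. By (2.7) each such step multiplies $v$ by at most $1-c/q$, and the later steps before $t$ do not increase $v$. Hence $v_t\le Ce^{-cm}$, which gives the claim for large $m$. □

Define

$$c_1=\tfrac12\sqrt{c_0},\qquad \bar A=e^{c_1\sqrt m},\qquad A=\min\Big\{\bar A,\ \frac{\delta\kappa}{4q\tau_1}\Big\}. \tag{3.7}$$

We call a step $j$ of the phase *long* if $\Delta_j\ge A$ and $r_j\ge\delta$. A low trough is always followed by such a step.

**Lemma 3.3.** *Suppose that a trough $t$, the preceding peak and the following peak $k$ lie in the phase. If $\Delta_t\le\delta/2$, then $[t,k)$ contains a long step.*

*Proof.* Let $j$ be the first index in $[t,k]$ with $\Delta_j\ge A$, and let $j=k$ if there is none. If $j=t$, the step is long by (3.3). Otherwise $\Delta_j<\tau_1A$.

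Among the steps in $[t,j)$, those with radius at most $1$ do not increase $v$. There are at most $1+\log_2\bar A$ others, and by (2.6) each multiplies $v$ by at most $2\bar A$. By Lemma 3.2 and the choice of $c_1$, for large $m$,

$$v_j\le e^{-c_0m}(2\bar A)^{1+\log_2\bar A}\le e^{-c_0m/2}.$$

Then (3.5) gives $d_j\le\delta/8+\tau_1\bar Ae^{-c_0m}\le\delta$. So $j$ is not a peak, whence $j<k$ and $\Delta_j\ge A$. Also $r_j\ge1-\delta\ge\delta$. □

Next we show that, in the absence of long steps, the troughs must descend.

**Lemma 3.4.** *Let $t<t'<t''$ be consecutive troughs. Suppose that they and the peak preceding $t$ lie in an interval of the phase that contains no long step. If $\Delta_t>\delta/2$, then*

$$\min\{\Delta_{t'},\Delta_{t''}\}\le\Delta_t/2.$$

*Proof.* By (3.3), both $\Delta_t$ and $\Delta_{t'}$ are less than $A$. Let $k$ be the peak between $t$ and $t'$, and put $R=\Delta_k\ge\tau_1\Delta_t$. The radii on $[t,k)$ sum to at most $R$. So Lemma 3.2 and (2.8) give

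$$v_k\le C(\Delta_t+\sqrt R). \tag{3.8}$$

Call an index $j$ *steep* if $v_j\ge\Delta_j^{-1/4}$. We claim that there is a first steep index $j\ge k$, and that

$$j\le t'+1,\qquad \min\{\Delta_k,\dots,\Delta_j\}\ge c\sqrt{\tau_1}. \tag{3.9}$$

Let $l\in[k,t']$ be the first index with $\Delta_l\le2\tau_1A$. Either $l$ is the peak $k$, or $\Delta_l\ge\tau_1A$, and then $r_l<\delta$ because step $l$ is not long. In both cases

$$d_l>\delta,\qquad \Delta_l\ge\tau_1\Delta_t>\tau_1\delta/2.$$

If $l$ is steep, the claim follows. Otherwise let $i\in[l,t']$ be the first index whose step is accepted. Then $x_i=x_l$, and

$$v:=v_i<(\tau_1\delta/2)^{-1/4}\le1.$$

Either $i=l$, or $d_{i-1}\ge1$ and $\Delta_{i-1}\le2\Delta_i$. In both cases (3.5) gives $\Delta_i(q/\kappa+v^2)\ge\delta$. Since $\Delta_i\le2\tau_1A\le\delta\kappa/(2q)$, we get $\Delta_iv^2\ge\delta/2$, and hence $\Delta_i\ge c\sqrt{\tau_1}$. For large $\tau_1$, (3.4) and (2.6) now give

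$$v_{i+1}\ge c\Delta_iv\ge c\sqrt{\Delta_i}\ge1,\qquad \Delta_{i+1}\ge\Delta_i/2\ge1.$$

So $i+1$ is steep, and (3.9) follows.

We now estimate $d_j$. If $j=k$, then (3.5) and (3.8) give

$$d_j\ge c\min\{\sqrt R,\ R/\Delta_t\}. \tag{3.10}$$

If $j>k$, then $j-1$ is not steep, so $v_{j-1}\le1$. By (2.8), $V_j\le C\Delta_j$, and (3.5) gives

$$d_j\ge c\sqrt{\Delta_j}. \tag{3.11}$$

In both cases $d_j\ge3$ for large $\tau_1$. Hence $j\ne t'$. If $j=t'+1$, then $j-2$ is contracting, so

$$D_j\ge(1-\mu)^2(1-\tau_2-\mu\delta/2)+3\mu>1-\tau_2+\mu\delta/2.$$

Thus $j$ is contracting in every case, and the first trough after it is $t'$ or $t''$.

By Lemma 3.1, the radius at that trough is at most $C(1/R+\Delta_t^4/R^3)$ in case (3.10), and at most $C/\Delta_j$ in case (3.11). Since $\Delta_t>\delta/2$, both bounds are at most $C\Delta_t/\sqrt{\tau_1}$. This is at most $\Delta_t/2$ for large $\tau_1$. □

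From now on constants may also depend on $\tau_1$.

**Lemma 3.5.** *A phase contains at most $C\sqrt m\,(1+\kappa e^{-c_1\sqrt m})$ troughs.*

*Proof.* Consider an interval of the phase without long steps. Its second trough, if any, has radius less than $\bar A$. Start from that trough and apply Lemma 3.4 repeatedly. After at most $\lceil\log_2(2\bar A/\delta)\rceil$ applications, either fewer than two further troughs remain, or we reach a trough of radius at most $\delta/2$. By Lemma 3.3 such a trough is the last one of the interval. So the interval contains at most $C\sqrt m$ troughs.

A long step reduces $f$ by $r_j\|s_j\|_2G_j\ge\delta\theta A$. Since $E=\kappa$, the phase has at most $\kappa/(\delta\theta A)\le C(1+\kappa/\bar A)$ long steps. Splitting the phase at these steps proves the lemma. □

We can now prove the upper bound. The quality of the initial radius is measured by

$$\beta=\max\Big\{\frac{L\Delta_1}{\|g_1\|_2},\ \frac{\|g_1\|_2}{L\Delta_1}\Big\}.$$

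**Theorem 3.6.** *Let $q\ge1$, $\theta\in(0,1]$ and $\tau_2\in(0,1)$. For every sufficiently large $\tau_1$ there are positive constants $m_0,c,C$, depending only on $q,\theta,\tau_1,\tau_2$, with the following property. Let $f\in\mathcal F(q,\kappa)$, let $\varepsilon\in(0,1)$, and let $m\ge m_0$ be an integer. Run Algorithm 2.1 with $\tau_4=(1-1/m)^4$ and with either*

*(a) the recursive average (1.5), or*

*(b) the average (1.4) with $M\ge Cm\log(m\kappa\beta/\varepsilon)$, where $w_{ki}=\mu(1-\mu)^{i-1}$ for $i<\min\{k,M\}$ and the oldest ratio takes the remaining weight.*

*Then every $N$ with $E_N>\varepsilon E_1$ satisfies*

$$N\le C\log(m\kappa)\big(m^{3/2}+\kappa e^{-c\sqrt m}\big)\log\frac2\varepsilon+Cm\log\beta. \tag{3.12}$$

*In particular, for $\kappa\ge2$ and $m=\lceil\max\{m_0,(c^{-1}\log\kappa)^2\}\rceil$,*

$$N=O\big(\log^4\kappa\,\log(2/\varepsilon)+\log^2\kappa\,\log\beta\big).$$

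*Proof.* We no longer normalize the phases. In both cases the newest ratio has weight at least $\mu$, and all $d_i$ are positive. So $d_k\le m$ at an expanding index. By (2.1), (2.4) and (2.5),

$$\Delta_k\le Cm\kappa\sqrt{E_k}\qquad\text{if $k$ is expanding}. \tag{3.13}$$

Hence every radius is at most $Cm\kappa\beta\sqrt{E_1}$, and

$$d_k\le\bar d:=Cm\kappa^{3/2}\beta\varepsilon^{-1/2},\qquad k\le N.$$

In case (b), $1-\bar r_k=D_k$ for $k\le M$. For $M<k\le N$,

$$|1-\bar r_k-D_k|=(1-\mu)^{M-1}|d_{k-M+1}-D_{k-M+1}|\le(1-\mu)^{M-1}\bar d\le\mu\delta/2.$$

So (3.2) holds in both cases. At most $\log_2(2/\varepsilon)$ phases meet $[1,N]$. By Lemma 3.5, the number $T$ of troughs in $[1,N]$ satisfies

$$T\le C\sqrt m\,(1+\kappa e^{-c_1\sqrt m})\log(2/\varepsilon). \tag{3.14}$$

Let $[a,b]$ be a maximal run of contracting indices in $[1,N]$, and put $Z=\max\{1,\Delta_a\sqrt{\kappa/E_b}\}$. By (2.4) and (2.5), $d_{a+i}\le Z(1-\mu)^{4i}$ on the run. Also $D_a\le\max\{1,d_a\}\le Z$. Therefore

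$$\delta<D_b\le Z(1-\mu)^{b-a}\Big(1+\mu\sum_{i\ge1}(1-\mu)^{3i}\Big)\le2Z(1-\mu)^{b-a},$$

so $b-a\le m\log(2Z/\delta)$. If $a>1$, then (3.13) gives $Z\le Cm\kappa^{3/2}\sqrt{E_{a-1}/E_b}$. If $a=1$, then $Z\le\beta\sqrt{2\kappa E_1/E_b}$.

There are at most $T+1$ runs. Since $E_k$ is nonincreasing, the quotients of function gaps in these bounds have product at most $1/\varepsilon$. So the number $N_c$ of contracting indices in $[1,N]$ satisfies

$$N_c\le Cm\big[(T+1)\log(m\kappa)+\log(1/\varepsilon)+\log\beta\big]. \tag{3.15}$$

Finally, let $N_e=N-N_c$. If $N_e\ge1$, apply (3.13) at the last expanding index and use $\sqrt{E_1}\le\sqrt\kappa\,\beta\Delta_1$. This gives

$$\tau_1^{N_e-1}\tau_4^{N_c}\le Cm\kappa^{3/2}\beta.$$

Since $\tau_1\ge2$ and $\tau_4\ge1/2$, we obtain $N_e\le N_c+C\log(m\kappa\beta)$. Now (3.12) follows from (3.14) and (3.15), with $c=c_1/2$. □

**Remark 3.1.** *The count includes rejected steps, so it also bounds the number of function evaluations. It holds for every starting point and every choice of step lengths in (2.1), and it does not depend on $n$.*

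## 4. Comparison with the Usual TR Method and with Other Weights

We now show that the gain cannot come from slow contraction alone, and that the exponent $\sqrt m$ cannot be improved when $\theta<1$. Fix any $\tau_1>1$, $\tau_2\in(0,1)$ and $\theta\in(0,1]$. Constants in this section depend only on these three numbers. We treat two kinds of rule.

**(R)** The average is (1.5), with any real $m\ge1$ and any fixed $\tau_4\in(0,1)$.

**(W)** The average is (1.4), and we write $m=M$. The weights are arbitrary, and at a contracting index any $\Delta_{k+1}\in(0,\Delta_k]$ is allowed. These choices may depend on $f$ and on the whole history.

For $\kappa\ge8$ consider the problem

$$f(u,y)=\frac{u^2}{2\kappa}+\frac12y^TQy,\qquad \tfrac12I\preceq Q\preceq I,\qquad u_1=\kappa,\quad v_1=2,\quad\Delta_1=1. \tag{4.1}$$

Here $f\in\mathcal F(2,\kappa)$, $\beta=\sqrt5$ and $E_1\le\kappa$. As long as $u_k\ge\kappa/2$, we have $E_k\ge E_1/8$. Let $N$ be the first index with $u_{N+1}<\kappa/2$. If there is none, there will be nothing to prove.

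For $k\le N$ we have $1/2\le p_k\le1$, so $\alpha_k\le2\Delta_k$ and $d_k\le\Delta_k$. If also $v_k\le1$, then $\alpha_k\ge\theta\Delta_k/2$, and (2.5) gives

$$c\Delta_k(1/\kappa+v_k^2)\le d_k\le C\Delta_k(1/\kappa+v_k^2). \tag{4.2}$$

Put $H=16/\theta$. If $v_k\le1$ and $\Delta_k>H$, then $\alpha_k>8$. By (2.6) such a step is either rejected or satisfies

$$v_{k+1}\ge2(\Delta_k/H)\,v_k. \tag{4.3}$$

**Lemma 4.1.** *Let $\Lambda\ge1$ and $i\le k\le N$. Suppose that $e^{-\Lambda}\le v_l\le1$ for $i<l\le k$, and that step $k$ is accepted. Then, for a constant $C_1$,*

$$\Delta_k\le\max\{\Delta_i,H\}\,e^{C_1\sqrt\Lambda}.$$

*Proof.* Put $b=\max\{\Delta_i,H\}$ and assume $\Delta_k>b$. Let $j$ be the last index in $[i,k)$ with $\Delta_j\le b$. By (4.3), $v_l$ is nondecreasing on $(j,k]$. Since $d_k<1$, (4.2) gives a constant $C'\ge2$ with $d_l<C'\Delta_l/\Delta_k$ on $(j,k]$.

Let $J$ be the largest integer with $C'b\tau_1^J\le\Delta_k$. For each integer $a$ with $0\le a<J$, the first $l>j$ with $\Delta_l>b\tau_1^a$ has $\Delta_l\le b\tau_1^{a+1}$. These indices are distinct and less than $k$. Their steps are accepted, and by (4.3) the step belonging to $a$ multiplies $v$ by at least $\tau_1^a$. So if $J\ge1$, then $\tau_1^{J(J-1)/2}\le e^\Lambda$. Hence $J\le C\sqrt\Lambda$, and $\Delta_k<C'b\tau_1^{J+1}$ gives the result. □

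The next lemma limits how close to the floor of the valley a rule with memory $m$ can get.

**Lemma 4.2.** *Suppose that, for some $\omega\in(0,1/2]$,*

$$v_{k+1}\ge\omega v_k,\qquad k<N. \tag{4.4}$$

*There are constants $C_2,C_3$ such that, with $\Lambda=C_2m\log(1/\omega)$, either $\kappa\le e^{C_3\sqrt\Lambda}$, or $v_k\ge e^{-\Lambda}$ for all $k\le N$.*

*Proof.* Assume that $\kappa>e^{C_3\sqrt\Lambda}$ and that $k\le N$ is the first index with $v_k<e^{-\Lambda}$. Let $j<k$ be the last index with $v_j\ge e^{-\Lambda/2}$. For $C_2\ge2$, (4.4) gives $v_j\le1$. Step $j$ reduces $v$, so it is accepted and $\Delta_j\le H$.

We claim that $d_l\le\delta$ for $j<l<k$. By induction, step $l-1$ is accepted. So Lemma 4.1 and (4.2) give

$$d_l\le C\tau_1He^{C_1\sqrt\Lambda}(1/\kappa+e^{-\Lambda})\le\delta,$$

provided that $C_2$ and $C_3$ are large.

Let $\Sigma$ be the sum of those radii $\Delta_l$, $j\le l<k$, that do not exceed $H$. We show that $\Sigma\le Cm$, with $C$ independent of $C_2$ and $C_3$. A run of expanding indices contributes at most $H\tau_1/(\tau_1-1)$. Under (W), all indices in $[j+m,k)$ are expanding, and the bound follows.

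Under (R), the interval $[j,k)$ consists of a contracting run followed by an expanding run, either of which may be empty. If $\tau_4\le1-\mu/2$, the contracting run contributes at most $2mH$. Otherwise $(1-\mu)/\tau_4\le1-\mu/2$. Then $d_l\le\Delta_l$ and $\Delta_{l+1}\ge\tau_4\Delta_l$ give $D_l\le2\Delta_l$ for all $l\le N$, by induction. Hence

$$D_l\le2H(1-\mu)^{l-j}+\delta,\qquad j\le l<k.$$

Since $2\delta\le1-\tau_2$, the contracting run has at most $Cm$ indices. So $\Sigma\le Cm$ in every case.

For $j\le l<k$, the quantity $\log(v_l/v_{l+1})$ is at most $0$ if $\Delta_l>H$. It is at most $4\Delta_l$ if $\Delta_l\le1/4$, by (2.7). It is always at most $\log(1/\omega)$. Summing, we obtain

$$\Lambda/2<\log(v_j/v_k)\le6\Sigma\log(1/\omega)\le Cm\log(1/\omega).$$

This is false for large $C_2$. □

**Lemma 4.3.** *If (4.4) holds, then $N\ge\kappa\exp\big(-C\sqrt{m\log(1/\omega)}\big)$.*

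*Proof.* In the first alternative of Lemma 4.2 the claim follows from $N\ge1$. So assume that $v_k\ge e^{-\Lambda}$ for $k\le N$. An accepted step reduces $u$ by $\alpha_kp_k\le\alpha_k$. Hence the $\alpha_k$ of the accepted steps $k\le N$ sum to more than $\kappa/2$.

Put $\Gamma=2He^{C_1\sqrt\Lambda}$ and $W=48\Lambda\Gamma$. Call an accepted step *exceptional* if $\alpha_k>\Gamma W$. If $v_k>1$, then $d_k\ge\alpha_k/8$ by (2.5), so an accepted step has $\alpha_k<8$ and is not exceptional.

The other indices form maximal intervals $(i,i']$ on which $v\le1$, with $v_i>1$. Step $i$ is accepted, so $\Delta_i\le8G_i/\theta\le Hv_i$. By Lemma 4.1, every accepted step $k\in(i,i']$ has $\alpha_k\le\Gamma v_i$. The same lemma gives $\alpha_k\le\Gamma$ if $\Delta_l\le H$ for some $l\in(i,k]$.

Thus exceptional steps occur only when $v_i>W$, and only in the initial part of $(i,i']$ on which the radius exceeds $H$. There each accepted step at least doubles $v$, so there are at most $1+\Lambda/\log2\le3\Lambda$ of them. Their $\alpha_k$ sum to at most

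$$3\Lambda\Gamma v_i\le v_i^2/16.$$

On the other hand, step $i$ reduces $f$ by at least $V_i-V_{i+1}\ge v_i^2/2-1\ge v_i^2/4$. So the $\alpha_k$ of all exceptional steps sum to at most $E_1/4\le\kappa/4$. It follows that $N\Gamma W\ge\kappa/4$, which proves the lemma. □

It remains to secure (4.4). For exact steps we use a tridiagonal matrix, as in the classical lower bounds for gradient methods [9].

**Theorem 4.4.** *Fix $\tau_1>1$, $\tau_2\in(0,1)$ and $\theta\in(0,1]$. There is a constant $C$ such that the following statements hold for every $\kappa\ge8$ and every rule of type (R) or (W).*

*(i) Let $\theta<1$. On the two-dimensional problem (4.1) with $Q=1$, there is a choice of step lengths $\|s_k\|_2\in\{\theta\Delta_k,\Delta_k\}$ for which*

$$E_k\ge E_1/8\qquad\text{for all }k\le\kappa\,e^{-C\sqrt m}. \tag{4.5}$$

*(ii) There is a problem (4.1) of dimension $\lceil\kappa\rceil+1$, depending only on $\kappa$, on which every run, including the one with exact steps, has*

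$$E_k\ge E_1/8\qquad\text{for all }k\le\kappa\,e^{-C\sqrt{m\log\kappa}}. \tag{4.6}$$

*Proof.* (i) An accepted step gives $v_{k+1}=|1-\alpha_k|v_k$. Put $a=\Delta_k/G_k$. Since

$$(1-\theta a)-\theta(1-a)=1-\theta,$$

one of the choices $\alpha_k\in\{\theta a,a\}$ has $|1-\alpha_k|\ge(1-\theta)/2$. Make that choice and apply Lemma 4.3 with $\omega=(1-\theta)/2$.

(ii) Let $\nu=\lceil\kappa\rceil$. Let $P$ be the $\nu\times\nu$ matrix with ones on the two diagonals next to the main one and zeros elsewhere. Its spectrum lies in $[-2,2]$. Take $Q=\frac34I+\frac18P$, and choose $y_1$ with $Qy_1=(2,0,\dots,0)^T$.

We may assume $N\le\kappa$. For $k<N$ the vector $z=Qy_k$ is supported on its first $k$ coordinates, so $z_\nu=0$. We claim that

$$\|(P-\xi I)z\|_2\ge2\nu^{-2}\|z\|_2\qquad\text{for all real }\xi. \tag{4.7}$$

By the spectral theorem it is enough to treat $|\xi|\le2$. Put $w=(P-\xi I)z$. Solving the three-term recurrence backwards from $z_\nu=0$ gives

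$$z_i=\sum_{l>i}U_{l-i-1}(\xi/2)\,w_l,$$

where the $U_j$ are the Chebyshev polynomials of the second kind. Since $|U_j|\le j+1$ on $[-1,1]$, the triangle inequality gives $\|z\|_2\le\frac12\nu^2\|w\|_2$. This is (4.7).

Now $I-\alpha Q=-\frac\alpha8(P-\xi I)$ with $\xi=8/\alpha-6$. So $v_{k+1}\ge v_k/(8\nu^2)$ if $\alpha_k\ge1/2$. If $\alpha_k<1/2$, then $v_{k+1}\ge v_k/2$ by (2.7). Lemma 4.3 with $\omega=1/(8\nu^2)$ gives (4.6). □

**Remark 4.1.** *The usual TR method is of type (W) with $m=1$. So is its common variant that keeps the radius unchanged for intermediate ratios. In the worst case both need $\kappa^{1-o(1)}$ iterations with exact steps, and at least $c\kappa$ iterations if $\theta<1$. The same holds for (1.5) with any fixed weight, such as the value $\mu=0.9$ preferred in [2].*

**Remark 4.2.** *Fix $q$, $\theta<1$, $\tau_2$ and a large $\tau_1$. Consider the worst-case number of iterations needed on $\mathcal F(q,\kappa)$, with $\beta\le3$, to reduce the gap by a factor of ten. For (1.5) with the best fixed contraction factor, Theorems 3.6 and 4.4 show that this number is*

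$$\kappa\exp\big(-\Theta(\sqrt m)\big)\qquad\text{for}\quad C(\log\log\kappa)^2\le m\le c\log^2\kappa,$$

*where the constants may depend on $q$. The least memory $m$ that gives a polylogarithmic count has order exactly $\log^2\kappa$. For (1.4), a window of order $\log^2\kappa$ is necessary and one of order $\log^3\kappa$ is sufficient.*

## 5. Conclusions

For linear models on the two-scale class (2.3), averaging the reduction ratios lowers the worst-case dependence on the condition number from almost linear to polylogarithmic. When step lengths carry a fixed tolerance, the gain from a recursive average with memory $m$ is $\exp(\Theta(\sqrt m))$ over the range given in Remark 4.2.

These are asymptotic statements. We have not optimized the constants or made numerical tests. The upper bound uses a large expansion factor and the exact splitting in (2.3), and it does not cover curved valleys, three or more scales, or quasi-Newton models. The lower bounds use the fact that the radius must grow whenever $\bar r_k\ge\tau_2$, whereas [2] also allows it to stay unchanged. We have not determined the exact order of the shortest sufficient window, nor whether the exponent $\sqrt m$ is sharp for exact steps.
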